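# A Feldman–Hájek Dichotomy for Regular Measure-Valued Pólya Urn Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the law of the colors drawn from a measure-valued Pólya urn process (MVPP) whose random reinforcements are not observed. We call an MVPP regular if all colors are present at the start, the reinforcements have finite sixth moments, and either there are finitely many colors, each with positive limiting frequency, or the reinforcements have bounded densities whose mean is bounded away from zero. We prove that the color laws of two regular MVPPs with a common reference measure are either equivalent or mutually singular. The criterion is explicit and involves only the first two moments of the reinforcement. It acquires an extra condition when the normalized second eigenvalue has real part at least $3/4$. We also prove that the color law of a regular MVPP is either equivalent to an exchangeable law or singular to all exchangeable laws. The first case occurs exactly when a mean operator $A$ is self-adjoint and a covariance operator equals $A^2-A$. With finitely many colors, this decides the question for every urn with all colors initially present and finite sixth moments. The main tool is a recursive predictive rule that depends on the colors alone.

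**Keywords:** predictive distributions; urn schemes; random reinforcement; exchangeability; absolute continuity; merging of opinions; filtering

**MSC:** 60G30; 60G25; 60G09; 60G57; 62M20

## 1. Introduction

Let $(X_n)_{n\ge1}$ be observations in a Polish space $\mathbb X$. A Bayesian model for such data is an exchangeable law, but its predictive distributions may be costly to compute. An alternative is to specify a cheap predictive rule directly and regard it as an approximation to a Bayesian model [1]. Fortini, Petrone and Sariev [2] proposed measure-valued Pólya urn processes (MVPP) [3,4] for this purpose. Given a finite non-null measure $\mu_0$, an MVPP evolves by

$$X_n\sim\mu_{n-1}'=\frac{\mu_{n-1}}{\mu_{n-1}(\mathbb X)},\qquad \mu_n=\mu_{n-1}+R_{X_n},\tag{1}$$

where the reinforcement $R_x$ is a random finite measure, generated afresh at every step from a law that depends only on $x$. The colors $X_n$ are observed, and the reinforcements are latent. We call the law $\mathsf P$ of $(X_n)_{n\ge1}$ the *color law*.

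The justification offered in [2] is that the colors are often asymptotically exchangeable. That property concerns any fixed number of future observations. A stronger requirement is that predictions about the entire future agree in the limit with those of a Bayesian model. By Blackwell and Dubins [5], this holds when $\mathsf P$ is absolutely continuous with respect to an exchangeable law. Our first aim is to decide when that happens. Our second aim is to decide which MVPPs can be told apart from their colors.

Exact exchangeability is understood for non-random reinforcement, where it essentially requires $R$ to be a regular conditional distribution [6–8]. For random diagonal reinforcement, Proposition 5 in [2] shows that the pairs of colors and weights are exchangeable only in degenerate cases. Fluctuations of urns are described in [9–11], and [12] estimates the parameter of a two-color urn when the added balls are observed. These results do not determine the null sets of $\mathsf P$.

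We determine them for *regular* MVPPs (Definition 1). This class requires all colors to be initially present and the reinforcement to have finite sixth moments. It contains every such finite-color urn in which all colors have positive limiting frequency, whether or not the urn is balanced or irreducible. It also contains urns on Polish spaces with bounded reinforcement densities whose mean is bounded below.

To a regular MVPP we attach a mean operator $A$, a covariance operator $S$, and the non-negative solution $C$ of

$$C+C^2=S.\tag{2}$$

Theorem 1 shows that the hidden randomness acts on the color law as an additional observable reinforcement with gain $C$. Theorem 2 is an analogue of the dichotomies of Kakutani, Feldman and Hájek [13–15]. The color laws of two regular MVPPs are equivalent or singular, and the invariants are the possible limit frequencies, the operators $A^k(A+C)$, $k\ge0$, and one further quantity that matters only when the second eigenvalue has real part at least $3/4$. Theorem 3 shows that a regular MVPP is equivalent to an exchangeable sequence precisely when

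$$A\text{ is self-adjoint}\quad\text{and}\quad S=A^2-A,$$

and is otherwise singular to every exchangeable law. The condition has solutions in which noise cancels negative feedback. For instance, take two colors and add one ball at each step, of the drawn color with probability $1/4$ and of the other color otherwise. The draws are not exchangeable, yet their law is equivalent to fair coin tossing.

Equation (2) is a stationary Riccati equation in the sense of Kalman and Bucy [16]. We justify the corresponding linear filter by resampling one reinforcement at a time, in the spirit of Stein's exchangeable pairs [17]. A Brownian counterpart of the cancellation above appears in Föllmer, Wu and Yor [18].

Section 2 defines regular MVPPs and the predictive rule. Section 3 compares the rule with the color law. Section 4 contains the two dichotomies, and Section 5 discusses their scope.

## 2. Definitions and a Predictive Rule

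Fix a probability measure $\nu$ on $\mathbb X$. We identify an absolutely continuous signed measure with its density. We write $\|\cdot\|_s$ for the norm of $L^s(\nu)$, $\|\cdot\|=\|\cdot\|_2$, and $\alpha(f)=\int f\,d\alpha$. Let

$$\mathcal F_n=\sigma(X_1,\dots,X_n),\qquad N_n=\sum_{i\le n}\delta_{X_i}.$$

### 2.1. Regular Measure-Valued Pólya Urn Processes

Put

$$K_x=\mathbb E[R_x],\qquad \xi_x=R_x-K_x,\qquad w(x)=K_x(\mathbb X),\qquad K\alpha=\int K_x\,\alpha(dx).$$

**Definition 1** (Regular MVPP). *An MVPP is regular with respect to $\nu$ if $\mu_0$ has a density bounded away from zero and infinity, each $R_x$ has a density, $\sup_x\mathbb E\|R_x\|_\infty^6<\infty$, and one of the following holds:*

- *(F) $\mathbb X$ is finite, $\nu$ is uniform, and $K$ has a strictly positive eigenvector with a positive eigenvalue;*
- *(D) $\inf_{x,y}K_x(y)>0$.*

In both cases $K$ is a compact operator on $L^2(\nu)$. Multiplying $\mu_0$ and $R$ by a constant does not change $\mathsf P$, so we always take the spectral radius of $K$ to be one.

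Under (F), if $Kp=p>0$, then $p(x)K_x(y)/p(y)$ is a stochastic matrix in $x$. Let $B_1,\dots,B_d$ be its recurrent classes. Under (D), let $d=1$ and $B_1=\mathbb X$. The Perron–Frobenius and Jentzsch theorems give the following facts.

- The eigenvalue $1$ is semisimple. Its eigenspace has a basis of probability densities $v_1,\dots,v_d$ with $v_i(B_j)>0$ if and only if $i=j$.
- Each $B_j$ is reinforced only by draws from $B_j$. It carries a bounded $f_j\ge0$ with $(K\alpha)(f_j)=\alpha(f_j)$ and $v_j(f_j)=1$.
- The number $\rho=\sup\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}K,\ \lambda\ne1\}$ is less than one, where $\sup\emptyset=-\infty$.

The $K$-invariant probability densities that are bounded away from zero form the open simplex

$$\mathcal E=\Big\{\sum_ja_jv_j:\ a_j>0,\ \sum_ja_j=1\Big\}.$$

Under (D), $\mathcal E$ is a single point, so dependence on $p\in\mathcal E$ arises only in finite dimension.

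Let $H$ be the space of densities in $L^2(\nu)$ with total mass zero. For $p\in\mathcal E$, equip $H$ with $\langle f,g\rangle_p=\int fg/p\,d\nu$. For any probability density $q$, put $J_q\alpha=\alpha-\alpha(\mathbb X)q$. Define

$$A_p\alpha=J_pK\alpha,\qquad S_p\alpha=\int\mathbb E\big[\alpha(\xi_x/p)\,J_p\xi_x\big]\,p(dx).\tag{3}$$

On $(H,\langle\cdot,\cdot\rangle_p)$, $S_p$ is the covariance operator of $J_p\xi_X$ with $X\sim p$. It is therefore self-adjoint and non-negative. Put

$$C_p=(S_p+\tfrac14I)^{1/2}-\tfrac12I,\qquad G_p=A_p+C_p.$$

We extend $C_p$ to signed measures of mass zero by

$$C_p\alpha=(I+C_p)^{-1}S_p\alpha=S_p\alpha-S_p(I+C_p)^{-2}S_p\alpha.$$

All these operators then have bounded kernels, (2) holds on such measures, and the dependence on $p$ is real-analytic. A linear identity between these operators that holds on $H$ also holds at $\delta_x-p$ for $\nu$-a.e. $x$.

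The operator $A_p$ is similar to $K$ acting modulo $p$. Its eigenspace for the eigenvalue $1$ is $T=\operatorname{span}\{v_i-v_j\}$, and the rest of its spectrum is that of $K$.

### 2.2. A Predictive Rule Based on the Colors Alone

Let $\bar\mu_n=\mu_0+KN_n$ and $q_n=\bar\mu_n'$. The densities $q_n$ are uniformly bounded. Let $p_n\in\mathcal E$ be proportional to $\sum_jq_n(B_j)v_j/v_j(B_j)$, and write $C_n=C_{p_n}$. If $\xi_i=R_{X_i}-K_{X_i}$ and $M_n=\sum_{i\le n}\xi_i$, then

$$\mu_n'=q_n+J_{q_n}M_n/\mu_n(\mathbb X).\tag{4}$$

We estimate the hidden term by the recursion

$$\hat M_0=0,\qquad \hat M_n=\hat M_{n-1}+C_{n-1}\big(\delta_{X_n}-q_{n-1}-\hat M_{n-1}/n\big).\tag{5}$$

To preserve positivity, let $[f]_q$ be $f$ clipped pointwise to $[-q/3,q/3]$, and put $\Psi(q,f)=q+J_q[f]_q$. This is a probability density between $q/3$ and $5q/3$. If $1/L\le q\le L$, then

$$\|\Psi(q,f)-q-J_qf\|\le c\|f\|_4^2,\qquad \|\Psi(q,f)-\Psi(q,g)\|_s\le c\|f-g\|_s\quad(s=2,\infty),\tag{6}$$

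with $c$ depending only on $L$.

**Definition 2** (Filtered rule). *Let $\hat P_n=\Psi(q_n,\hat M_n/(n+1))$. We denote by $\mathsf Q$ the law on $\mathbb X^\infty$ whose predictive distributions are $(\hat P_n)_{n\ge0}$.*

The rule stores only $\bar\mu_n$ and $\hat M_n$. Let $\mathcal G_1$ be the set of color sequences such that

$$\|\bar\mu_n/n-p\|=O(n^{-\epsilon})\quad\text{for some }p\in\mathcal E,\ \epsilon>0.$$

Let $\mathcal G\subset\mathcal G_1$ be the subset on which $\|\hat M_n\|_4=O(n^{1/2+\eta})$ for every $\eta>0$. On $\mathcal G_1$, the densities $q_n$ are uniformly bounded away from zero.

## 3. Asymptotic Properties of the Color Sequence

In this section the MVPP is regular. Except in Section 3.3, $\eta>0$ is arbitrarily small, and $\epsilon>0$ is an exponent that may decrease from line to line. Bounds on densities refer to $\|\cdot\|$ unless stated otherwise.

### 3.1. Preliminaries

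We use the following theorem of Kabanov, Liptser and Shiryaev [19].

*KLS criterion.* Suppose two laws of a random sequence have equivalent finite-dimensional distributions. Let $d_n$ be the Hellinger distance between their $n$th predictive distributions. Then the laws are equivalent on $\{\sum d_n^2<\infty\}$ and mutually singular on its complement.

If one of two densities is bounded below, their Hellinger distance is at most a constant times their $L^2$ distance. The reverse bound holds if both are bounded above.

**Lemma 1.**

*(a) Let $Z_n=\sum_{k\le n}\chi_k$ be an $L^4(\nu)$-valued martingale, and let $0\le a<1/2$. Then $\|Z_n\|_4=O(n^{1/2-a+\eta})$ a.s. on the event $\{\sup_kk^{4a}\mathbb E[\|\chi_k\|_4^4\mid\text{past}]<\infty\}$.*

*(b) In finite dimension, let $\chi_k$ be bounded martingale differences and $\Theta_k$ adapted matrices. Almost surely on the event that $\Theta_k$ converges to a limit $\Theta$ at a polynomial rate, $\sum_{k\le n}(\Theta_{k-1}-\Theta)\chi_k=O(n^{1/2-\epsilon})$.*

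*(c) Let $h_k=(I-\Theta_k/k)h_{k-1}+a_k$ in $H$. If $\|\Theta_k-\Theta\|=O(k^{-\epsilon})$, where $\Theta$ is non-negative and self-adjoint for some $\langle\cdot,\cdot\rangle_p$, then $\|h_n\|=O(1+\sum_{k\le n}\|a_k\|)$.*

**Proof.** (a) By stopping, we may assume that the supremum is bounded. The inequalities of Burkholder and Doob, applied pointwise and integrated, give $\mathbb E\max_{k\le n}\|Z_k\|_4^4\le cn^{2-4a}$. Apply the Borel–Cantelli lemma along powers of two.

(b) Let $b(k)$ be the largest power of two below $k$. Part (a) applies to $\sum(\Theta_{k-1}-\Theta_{b(k)})\chi_k$. In $\sum(\Theta_{b(k)}-\Theta)\chi_k$, the block starting at $b$ contributes $O(b^{-\epsilon}b^{1/2+\eta})$.

(c) The $\langle\cdot,\cdot\rangle_p$-norm of $I-\Theta_k/k$ is at most $1+O(k^{-1-\epsilon})$. □

**Lemma 2.** *Suppose that, under some law and filtration, $X_{k+1}$ has conditional density $\pi_k$. Almost surely, a sequence in $\mathcal G_1$ with $\sum_{k\le n}\|\pi_k-q_k\|=O(n^{1/2+\eta})$ for every $\eta>0$ belongs to $\mathcal G$.*

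**Proof.** The martingale $Z_n=\sum_{k\le n}C_{k-1}(\delta_{X_k}-\pi_{k-1})$ satisfies $\|Z_n\|_4=O(n^{1/2+\eta})$. The difference $h_n=\hat M_n-Z_n$ has increments

$$C_{k-1}\big(\pi_{k-1}-q_{k-1}-Z_{k-1}/k-h_{k-1}/k\big).$$

Lemma 1(c) gives $\|h_n\|=O(n^{1/2+\eta})$. Since $C_{k-1}$ maps $H$ boundedly into $L^\infty$, summing the increments gives the same bound for $\|h_n\|_\infty$. □

### 3.2. The Limit of the Urn

Let $E_+$ be the span of the generalized eigenvectors of $K$ with eigenvalues $\lambda\neq1$, $\operatorname{Re}\lambda>1/2$. This space is finite-dimensional. An *eigenfunctional* for $\lambda$ is a non-zero $f$ with $(K\alpha)(f)=\lambda\alpha(f)$ for all $\alpha$. The next result follows by the embedding and martingale methods of [9,10].

**Proposition 1.** *There are random elements $\tilde P\in\mathcal E$, $W\in E_+$, $Y>0$ and $t_n=\log(n/Y)+o(1)$ with the following properties.*

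*(a) If $\Upsilon\alpha=\int\Upsilon_x\,\alpha(dx)$, with $\Upsilon_x$ bounded, measurable and valued in a separable Hilbert space, then*

$$\Upsilon(N_n-n\tilde P)=\Upsilon J_{\tilde P}K^{-1}e^{t_nK}W+O(n^{1/2+\eta})\quad\text{a.s.}\tag{7}$$

*(b) The law of $\tilde P$ is absolutely continuous with respect to the uniform distribution on $\mathcal E$.*

*(c) $W(f)\ne0$ a.s. for every eigenfunctional $f$ with $\lambda\ne1$ and $\operatorname{Re}\lambda>1/2$.*

*(d) $\mathsf P(\mathcal G)=1$.*

**Proof.** Run the urn in continuous time, so that from composition $Z_t$ a color in $dx$ is drawn at rate $Z_t(dx)$. If $t_n$ are the jump times, then $(Z_{t_n})$ is the MVPP. We have $\mathbb EZ_t=e^{tK}\mu_0=O(e^t)$ and

$$Z_t=e^{tK}\mu_0+\int_0^te^{(t-s)K}\,dm_s,$$

where $m$ is an $L^2(\nu)$-valued martingale with $\mathbb E\|m_{t+1}-m_t\|^2\le ce^t$.

Let $\Pi_+$ be the spectral projection of $K$ for $\operatorname{Re}\lambda>1/2$. The martingale $e^{-tK}\Pi_+Z_t$ is $L^2$-bounded. Write its limit as $W_*=\sum_jY_jv_j+W$ with $W\in E_+$. Then

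$$Z_t-e^{tK}W_*=e^{tK}(I-\Pi_+)\mu_0+\int_0^te^{(t-s)K}(I-\Pi_+)\,dm_s-\int_t^\infty e^{(t-s)K}\Pi_+\,dm_s.$$

By Doob's inequality, the supremum of the right side over $[k,k+1]$ has second moment $O(e^{(1+\eta)k})$. Hence it is a.s. $O(e^{(1/2+\eta)t})$.

If $N(t)$ is the counting measure of the draws, the martingale $\Upsilon N(t)-\int_0^t\Upsilon Z_s\,ds$ obeys the same bound. Therefore

$$\Upsilon N(t)=\Upsilon K^{-1}e^{tK}W_*+O(e^{(1/2+\eta)t}).\tag{8}$$

Let $f$ be an eigenfunctional with $\operatorname{Re}\lambda>1/2$. The draws from the initial mass $\mu_0$ occur at the points $s_1<s_2<\cdots$ of a homogeneous Poisson process, and they start i.i.d. families. Thus

$$W_*(f)=\sum_ie^{-\lambda s_i}\zeta_i,$$

where the $\zeta_i$ are the i.i.d. square-integrable martingale limits of the families. Given that a family starts with color $x$, its limit has mean $\lambda f(x)$, so $\mathbb P(\zeta_1\ne0)>0$. It follows that $W_*(f)$ is infinitely divisible with infinite Lévy measure. Such a law has no atoms ([20], Theorem 27.4), which proves (c).

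For $f=f_j$, the $\zeta_i$ are non-negative, so $Y_j>0$ a.s. Moreover, $Y_j$ is the product of $e^{-s_1}$ and an independent positive variable, so it has a density. The $Y_j$ are independent because the sets $B_j$ evolve independently. Put $Y=\sum_jY_j$ and $\tilde P=\sum_jY_jv_j/Y$. Then (b) holds.

Taking total masses in (8) gives the expansion of $t_n$. Subtracting $n\Upsilon\tilde P$ from (8) gives (a). With $\Upsilon=K$, part (a) implies $\mathsf P(\mathcal G_1)=1$. Finally, (4) and Lemma 1(a) give $\mu_n'-q_n=O(n^{-1/2+\eta})$, and (d) follows from Lemma 2. □

### 3.3. Filtering the Hidden Reinforcement

Fix a rational $\epsilon\in(0,1/4)$ and an integer $L$, and put $\eta=\epsilon/8$. Let $\tau$ be the first $k\ge1$ at which one of the inequalities

$$q_k\ge1/L,\qquad \max_{1\le j\le k}j^\epsilon\|\bar\mu_k/k-p_j\|\le L,\qquad \|\hat M_k\|_4\le Lk^{1/2+\eta}$$

fails. This is an $(\mathcal F_n)$-stopping time. Each event $\{\tau=\infty\}$ lies in $\mathcal G_1$, and these countably many events cover $\mathcal G$.

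In this subsection, constants depend only on the urn, $\epsilon$ and $L$. For $j\le k<\tau$, the point $p_j$ lies in a fixed compact subset of $\mathcal E$, and

$$\|q_k-p_j\|+\|p_k-p_j\|\le cj^{-\epsilon}.\tag{9}$$

Given $m$ and colors $x_1,\dots,x_m$ with $\tau>m$, we define an auxiliary law $\mathbb P_m$. Start from $V_m=\hat M_m$. For $k>m$, draw $X_k$ from

$$\pi_{k-1}=\Psi(q_{k-1},V_{k-1}/k),$$

draw $\xi_k$ from the law of $\xi_{X_k}$, and set $V_k=V_{k-1}+\xi_k$. After time $\tau$, draw the colors from $\nu$ instead.

**Lemma 3.** *There are constants $c$ and $m_0$ such that, for all $m\ge m_0$ and all such $x_1,\dots,x_m$, the relative entropy on $\mathcal F_\tau$ of $\mathbb P_m$ with respect to $\mathsf Q(\cdot\mid x_1,\dots,x_m)$ is at most $c$.*

**Proof.** Fix $n\ge m$, and put $\ell=\max(m,\lfloor\sqrt n\rfloor)$ and $\delta=n^{-\epsilon/2}$. Freeze $p=p_\ell$, which is $\mathcal F_\ell$-measurable, and write $J,S,C$ for the operators at $p$. By (9), for $\ell\le k<\tau$, both $\|q_k-p\|$ and the kernel of $C_k-C$ are bounded by $c\delta$.

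Let $\|F\|_*^2=\mathbb E_m[\|F\|^2\mathbb 1_{\{\tau>n\}}]$. Call $F$ *negligible* if $\|F\|_*\le cn^{1/2-\epsilon/4}$. Define

$$D_k=(\delta_{X_k}-\pi_{k-1})\mathbb 1_{\{\tau\ge k\}},\qquad U_i=\sum_{k=i+1}^n\frac{D_k}{k},\qquad e_k=JV_k-\hat M_k,\qquad \Phi_i=\prod_{k=i+1}^n\Big(I-\frac Ck\Big).$$

The $D_k$ are martingale differences for the filtration generated by the colors and the reinforcements. If $m_0$ is large, each $\Phi_i$ is a contraction for $\langle\cdot,\cdot\rangle_p$.

*Step 1: the error recursion.* Burkholder's inequality gives $\mathbb E_m\|V_k\|_4^4\le ck^{2+4\eta}$. By (6), the remainder $r_k=\pi_{k-1}-q_{k-1}-JV_{k-1}/k$ satisfies

$$\|r_k\|_*\le c\big(k^{-1+2\eta}+\delta k^{-1/2+\eta}\big),\qquad \ell<k\le n+1.\tag{10}$$

On $\{\tau>n\}$, recursion (5) gives

$$e_k=\Big(I-\frac Ck\Big)e_{k-1}+J\xi_k-CD_k-(C_{k-1}-C)\Big(D_k+\frac{e_{k-1}}k\Big)-C_{k-1}r_k.$$

Multiply the last two terms by $\Phi_k$ and sum over $\ell<k\le n$. The result is negligible. Indeed, the part containing $D_k$ is a martingale sum of size $c\delta\sqrt n$, and the rest is controlled by $\|e_k\|_*\le ck^{1/2+\eta}$ and (10).

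Now put $g_k=e_k-(k+1)CU_k$, so that $g_n=e_n$. Since $D_k=k(U_{k-1}-U_k)$ and $C+C^2=S$,

$$-CD_k-(k+1)CU_k+(kC-C^2)U_{k-1}=-SU_k-C^2D_k/k.$$

Solving the resulting recursion for $g_k$ yields

$$e_n=\Phi_\ell\big(e_\ell-(\ell+1)CU_\ell\big)+\sum_{i=\ell+1}^n\Phi_i(J\xi_i-SU_i)+\text{negligible}.\tag{11}$$

We have $\|(\ell+1)CU_\ell\|_*\le c\sqrt\ell$. If $\ell=m$, then $e_\ell=0$, and otherwise $\|e_\ell\|_*\le cn^{1/3}$. So the first term of (11) has norm at most $c\sqrt m$, up to a negligible amount.

*Step 2: resampling one reinforcement.* Let $S^x\alpha=\mathbb E[\alpha(\xi_x/p)J\xi_x]$, so that $S=\int S^x\,p(dx)$. We claim that, for $\ell<i\le n$,

$$\big\|\mathbb E_m[J\xi_i-S^{X_i}U_i\mid\mathcal F_n]\big\|_*\le c\big(\delta i^{-1/2}+i^{-1+\eta}\big).\tag{12}$$

Given $X_i$, let $\xi^\star$ be a copy of $\xi_i$ that is independent of everything else. Put

$$\Delta=\xi^\star-\xi_i,\qquad \beta=1+\|\xi_i\|_\infty+\|\xi^\star\|_\infty,\qquad F=\{\beta\le\sqrt i\}.$$

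For $k>i$, let $\gamma_k$ be the change in $\pi_{k-1}$ when $V_{k-1}$ is replaced by $V_{k-1}+\Delta$. The likelihood ratio produced by this replacement is $\Lambda_n$, where

$$\Lambda_k=\prod_{j=i+1}^k(1+\zeta_j),\qquad \zeta_j=D_j(\gamma_j/\pi_{j-1}),\qquad |\zeta_j|\le c\beta/j.$$

Interchanging $\xi_i$ and $\xi^\star$ gives $\mathbb E_m[\xi_i\mathbb 1_F\mid\mathcal F_n]=\mathbb E_m[\xi^\star\Lambda_n\mathbb 1_F\mid\mathcal F_n]$. Since $\mathbb E_m[\xi^\star\mid\mathcal F_n]=0$,

$$\mathbb E_m[\xi_i\mid\mathcal F_n]=\mathbb E_m\big[\xi^\star(\Lambda_n-1)\mathbb 1_F-\Delta\mathbb 1_{F^c}\mid\mathcal F_n\big].\tag{13}$$

The sixth moment bound gives $\|\Delta\mathbb 1_{F^c}\|_*\le c/i$.

Condition on $\xi^\star$ and on all variables up to time $i$. The $\zeta_k$ are then martingale differences. On $F$, the conditional second moment of $\Lambda_k-1$ is at most $c\beta^2/i$. Hence that of

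$$\Lambda_n-1-\sum_k\zeta_k=\sum_k(\Lambda_{k-1}-1)\zeta_k$$

is at most $c\beta^4/i^2$. Replacing $\Lambda_n-1$ by $\sum_k\zeta_k$ in (13) therefore costs at most $c/i$.

Next, clipping affects $\gamma_k$ only on the set where $|V_{k-1}|+|\Delta|>k/(3L)$. This set has $\nu$-measure at most $c(\|V_{k-1}\|+\beta)^2/k^2$. Also, $\|\pi_{k-1}-p\|\le c(\delta+\|V_{k-1}\|/k)$. Thus, for $i<k\le\tau$,

$$\Big\|\frac{\gamma_k}{\pi_{k-1}}-\frac{J\Delta}{kp}\Big\|\le\frac{c\beta}k\Big(\delta+\frac{\|V_{k-1}\|+\beta}k\Big).$$

Since $D_k$ has mass zero, $D_k(J\Delta/p)=D_k(\Delta/p)$. Orthogonality of martingale differences now gives

$$\Big\|\xi^\star\Big(\sum_k\zeta_k-U_i(\Delta/p)\Big)\Big\|_*^2\le c\,\mathbb E_m\Big[\beta^4\sum_{k>i}\frac1{k^2}\Big(\delta^2+\frac{\|V_{i-1}\|^2+\beta^2+k}{k^2}\Big)\Big]\le c\Big(\frac{\delta^2}i+i^{-2+2\eta}\Big).$$

Finally, $\|\xi^\star U_i(\Delta/p)\mathbb 1_{F^c}\|_*^2\le c\,\mathbb E_m[\beta^4\mathbb 1_{F^c}]/i\le c/i^2$.

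Up to the error allowed in (12), the right side of (13) is therefore $\mathbb E_m[\xi^\star U_i(\Delta/p)\mid\mathcal F_n]$. Integrating out $\xi^\star$ and applying $J$ turns this into $\mathbb E_m[S^{X_i}U_i\mid\mathcal F_n]$. This proves (12), and the sum of these errors over $i$ is negligible.

*Step 3: averaging the covariances.* We have

$$\sum_{i=\ell+1}^n\Phi_i(S^{X_i}-S)U_i=\sum_{k=\ell+1}^n\frac{\Theta_kD_k}k,\qquad \Theta_k=\sum_{\ell<i<k}\Phi_i(S^{X_i}-S).$$

Before $\tau$, write $S^{X_i}-S=\int S^xD_i(dx)+\int S^x(\pi_{i-1}-p)(dx)$. The first terms are martingale differences, and the second are bounded by $c\|\pi_{i-1}-p\|$. Therefore

$$\mathbb E_m\Big[\mathbb 1_{\{\tau\ge k\}}\int\|\Theta_k\delta_y\|^2\,\nu(dy)\Big]\le c\big(\delta^2k^2+k^{1+2\eta}\big).$$

The $\Theta_k$ are predictable and the $\pi_k$ are bounded. Hence $\sum_k\Theta_kD_k/k$ has second moment at most $c(\delta^2n+n^{2\eta})$ and is negligible.

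*Step 4: the entropy bound.* The $\Phi_i$ are $\mathcal F_n$-measurable, so Steps 1–3 give

$$\big\|\mathbb E_m[e_n\mid\mathcal F_n]\big\|_*\le c\big(\sqrt m+n^{1/2-\epsilon/4}\big).$$

By (6), (10) and the definition of $\tau$,

$$\big\|\mathbb E_m[\pi_n\mid\mathcal F_n]-\hat P_n\big\|_*\le c\big(\sqrt m/n+n^{-1/2-\epsilon/4}\big).$$

On $\{\tau>n\}$ we have $\hat P_n\ge1/(3L)$. Apply the chain rule, and bound each relative entropy by the corresponding $\chi^2$-divergence. The total is at most

$$c\sum_{n\ge m}\big(mn^{-2}+n^{-1-\epsilon/2}\big)\le c.\qquad\square$$

**Theorem 1.** *For a regular MVPP, $\mathsf P$ is equivalent to $\mathsf Q(\cdot\mid\mathcal G)$. Consequently, $\mathsf P$-a.s.,*

$$\sum_nd_{TV}\big(\mathsf P(X_{n+1}\in\cdot\mid\mathcal F_n),\hat P_n\big)^2<\infty\quad\text{and}\quad d_{TV}\big(\mathsf P(\cdot\mid\mathcal F_n),\mathsf Q(\cdot\mid\mathcal F_n)\big)\longrightarrow0.$$

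**Proof.** Condition the urn on its first $m$ colors and reinforcements. We compare the law of $(X_k,\xi_k)_{k>m}$ under the urn with its law under $\mathbb P_m$.

The difference $M_k-V_k$ does not depend on $k$. Under either law, $\|V_k\|_4=O(k^{1/2+\eta})$ a.s., and $\mu_k(\mathbb X)=k+O(k^{1-\epsilon})$ a.s. on $\{\tau=\infty\}$. On that event, (4) and (6) give $\|\mu_k'-\pi_k\|=O(k^{-1/2-\epsilon+\eta})$. By the KLS criterion, the two laws are equivalent on $\{\tau=\infty\}$, whatever the first $m$ reinforcements are. Hence $\mathsf P(\cdot\mid x_1,\dots,x_m)$ and the color law of $\mathbb P_m$ are equivalent there.

Let $E\subset\{\tau=\infty\}$ be measurable. If $\mathsf Q(E)=0$, then Lemma 3 gives $\mathbb P_m(E)=0$ for a.e. $x_1,\dots,x_m$ with $\tau>m$, and so $\mathsf P(E)=0$.

Conversely, if $\mathsf P(E)=0$, then $\mathbb P_m(E)=0$ for a.e. such $x_1,\dots,x_m$. The relative entropy in Lemma 3 is then at least $-\log\mathsf Q(E^c\mid\mathcal F_m)$. Thus

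$$\mathsf Q(E\mid\mathcal F_m)\le1-e^{-c}\quad\text{a.s., for all }m\ge m_0.$$

By Lévy's zero–one law, $\mathsf Q(E)=0$.

Taking the union over $\epsilon$ and $L$, and using $\mathsf P(\mathcal G)=1$, proves the equivalence. The two consequences follow from the KLS criterion and from the theorem in [5] that absolute continuity implies merging in total variation. □

## 4. Equivalence and Singularity

### 4.1. Comparison of Two MVPPs

We mark the quantities of a second MVPP by $\circ$. Both mean kernels are normalized to have spectral radius one.

**Theorem 2.** *The color laws of two MVPPs that are regular with respect to the same $\nu$ are either equivalent or mutually singular. They are equivalent if and only if the following conditions hold:*

- *(i) $\mathcal E=\mathcal E^\circ$;*
- *(ii) $A_p^kG_p=(A_p^\circ)^kG_p^\circ$ on $H$ for all $p\in\mathcal E$ and $k\ge0$;*
- *(iii) $e(w-w^\circ)=0$ for every generalized eigenvector $e$ of $K$ whose eigenvalue satisfies $\operatorname{Re}\lambda\ge3/2-\rho$.*

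*If $\rho<3/4$, then (iii) follows from (i).*

**Proof.** Under (i), $p(w)=p(w^\circ)=1$ on $\mathcal E$. So (iii) holds for $\lambda=1$, and this proves the last assertion.

If (i) fails, the two simplices have different affine hulls. Their intersection is then null for at least one of the two uniform distributions. The empirical measures converge weakly to $\tilde P$ under $\mathsf P$ and to $\tilde P^\circ$ under $\mathsf P^\circ$, so Proposition 1(b) gives $\mathsf P\perp\mathsf P^\circ$.

Assume (i). We work under $\mathsf Q$ on $\mathcal G$, which by Theorem 1 has the same null sets as $\mathsf P$. Write $p=\tilde P$, and omit this subscript from the operators. Let

$$\hat D_k=\delta_{X_k}-\hat P_{k-1},\qquad \Gamma_n=\sum_{k\le n}\hat D_k,\qquad \Xi_n=\sum_{k<n}(\hat P_k-p),\qquad u_n=\frac{N_n}n-p=\frac{\Gamma_n+\Xi_n}n.$$

Each of our operators maps $\Gamma_n$ to $O(n^{1/2+\eta})$, and $\Xi_n=O(n^{1-\epsilon})$. In particular $K^\circ u_n=O(n^{-\epsilon})$, so the sequence lies in $\mathcal G_1^\circ$. From (5), (6) and Lemma 1,

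$$\hat M_n=C\Gamma_n+O(n^{1/2-\epsilon}),\qquad \hat P_n=q_n+C\Gamma_n/n+O(n^{-1/2-\epsilon}).\tag{14}$$

*Step 1: reduction to a series.* Put

$$z_n=q_n-q_n^\circ+(C-C^\circ)\Gamma_n/n,\qquad y_n=\hat P_n-q_n^\circ-\hat M_n^\circ/(n+1),\qquad h_n=\sum_{k<n}C_k^\circ y_k.$$

Recursion (5) gives $\hat M_n^\circ=\sum_{k\le n}C_{k-1}^\circ\hat D_k+h_n$. Therefore

$$y_n+h_n/(n+1)=z_n+O(n^{-1/2-\epsilon}).$$

If $(y_n)\in\ell^2$, Hardy's inequality gives $(z_n)\in\ell^2$. Conversely, Lemma 1(c) gives $\|h_n\|=O(n^{1/2-\epsilon}+\sum_{k<n}\|z_k\|)$, so Hardy's inequality also yields the reverse implication.

If $(z_n)\in\ell^2$, the sequence lies in $\mathcal G^\circ$ by Lemma 2. On $\mathcal G^\circ$, we have $y_n=\hat P_n-\hat P_n^\circ+O(n^{-1+2\eta})$. Apply Theorem 1 to both urns and the KLS criterion to $\mathsf Q$ and $\mathsf Q^\circ$. We obtain

$$(z_n)\in\ell^2\text{ a.s.}\ \Rightarrow\ \mathsf P\ll\mathsf P^\circ,\qquad (z_n)\notin\ell^2\text{ a.s.}\ \Rightarrow\ \mathsf P\perp\mathsf P^\circ.\tag{15}$$

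*Step 2: the identities in (ii) hold at $p=\tilde P$, a.s. on $\{(z_n)\in\ell^2\}$.* Write $q(N)=(\mu_0+KN)'$. For $n\le k\le2n$, define the $\mathcal F_n$-measurable trajectory

$$\bar N_n=N_n,\qquad \bar N_k=\bar N_{k-1}+q(\bar N_{k-1})+\hat M_n/k.$$

Put $\Gamma_{n,k}=\Gamma_k-\Gamma_n$ and $\Delta_k=N_k-\bar N_k-\Gamma_{n,k}\in H$. We use the identity

$$q(N)-q(\bar N)=\frac{J_{q(N)}K(N-\bar N)}{(\mu_0+K\bar N)(\mathbb X)}.$$

As long as $\|\Delta_k\|\le n^{1/2+2\eta}$, it gives

$$q(N_k)-q(\bar N_k)=A(\Delta_k+\Gamma_{n,k})/k+O(n^{-1/2-\epsilon}),\tag{16}$$

and likewise for $q^\circ$ with $A^\circ$. Together with (14), this yields

$$\Delta_k=\Delta_{k-1}+(A\Delta_{k-1}+G\Gamma_{n,k-1})/k+O(n^{-1/2-\epsilon}).$$

By Gronwall's inequality, $\Delta_k=O(n^{1/2+\eta})$. Hence, for large $n$, the trajectory is well defined and (16) holds on the whole window. Variation of constants gives

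$$\Delta_k=\sum_{i=n+1}^k\varphi(i/k)G\hat D_i+o(\sqrt n),\qquad \varphi(s)=\int_0^{-\log s}e^{tA}\,dt.$$

Also, $(C-C^\circ)\Gamma_n=(C_{p_n}-C^\circ_{p_n})\Gamma_n+o(\sqrt n)$. Therefore, uniformly on the window, $z_k$ is the sum of an $\mathcal F_n$-measurable term and

$$\frac1k\sum_{i=n+1}^k\psi_p(i/k)\hat D_i+o(n^{-1/2}),\qquad \psi_p(s)=G-G^\circ+(A-A^\circ)\varphi(s)G.$$

Let $\Theta_p(s)=\int_{s/2}^1\psi_p(t)\,dt/t$. Summing over $k$, we get

$$\frac1{\sqrt n}\sum_{k=n+1}^{2n}z_k=\bar Z_n+\frac1{\sqrt n}\sum_{i=n+1}^{2n}\Theta_{p_n}(i/n)\hat D_i+o(1),\tag{17}$$

with $\bar Z_n$ measurable with respect to $\mathcal F_n$. Here we replaced $p$ by $p_n$. Summation by parts shows that this costs $O(n^{-\epsilon+\eta})$. If $(z_n)\in\ell^2$, the left side of (17) tends to zero by the Cauchy–Schwarz inequality.

Fix $f\in H$, and let $\chi_{n,i}=n^{-1/2}(\Theta_{p_n}(i/n)\hat D_i)(f)$. These martingale differences are bounded by $c_n/\sqrt n$, where $c_n$ is $\mathcal F_n$-measurable and $\sup_nc_n<\infty$ on $\mathcal G$. Set them to zero when $c_n$ exceeds a fixed constant $L$. For large $n$, the variables

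$$\mathcal Z_n=e^{\mathrm i\bar Z_n(f)}\prod_{i=n+1}^{2n}\frac{e^{\mathrm i\chi_{n,i}}}{\mathbb E[e^{\mathrm i\chi_{n,i}}\mid\mathcal F_{i-1}]}$$

are uniformly bounded, and $|\mathbb E[\mathcal Z_n\mid\mathcal F_n]|=1$. On $\mathcal G\cap\{(z_n)\in\ell^2,\ \sup_nc_n\le L\}$, (17) gives $\mathcal Z_n\to e^{\sigma^2/2}$, where

$$\sigma^2=\int_1^2\!\!\int\big(\Theta_p(s)(\delta_x-p)\big)(f)^2\,p(dx)\,ds.$$

Dominated convergence for conditional expectations along a filtration (Hunt's lemma) gives $\mathbb E[\mathcal Z_n\mid\mathcal F_n]\to e^{\sigma^2/2}$ on the same event. Thus $\sigma=0$ there.

Let $L\to\infty$, and let $f$ range over a countable dense set. We conclude that $\Theta_p=0$ on $[1,2]$, so $\psi_p=0$ on $[1/2,1]$. Expanding in powers of $\log s$ gives

$$G=G^\circ,\qquad (A-A^\circ)A^kG=0\quad(k\ge0).\tag{18}$$

This is (ii) at $p$.

The identities in (ii) are real-analytic in $p$. If they fail somewhere on $\mathcal E$, they fail almost everywhere. In that case, Proposition 1(b) and (15) give $\mathsf P\perp\mathsf P^\circ$.

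*Step 3: the nonlinear term.* Assume (i) and (ii). From the definition of $q_n$,

$$q_n=p+\frac{Au_n}{1+u_n(w)}+O(1/n).\tag{19}$$

Let $H_0$ be the closed span of the ranges of $A^kG$, $k\ge0$. Let $\Pi^\perp$ be the $\langle\cdot,\cdot\rangle_p$-orthogonal projection onto its complement. Since $H_0$ is $A$-invariant and $\Pi^\perp G=0$,

$$\Pi^\perp A=\Pi^\perp A\Pi^\perp=-\Pi^\perp C\Pi^\perp.$$

By (14) and (19),

$$\Xi_{n+1}-\Xi_n=\frac{A\Xi_n}{n(1+u_n(w))}+\frac{G\Gamma_n}n+O(n^{-1/2-\epsilon}).$$

Applying $\Pi^\perp$ and Lemma 1(c), we get $\Pi^\perp\Xi_n=O(n^{1/2-\epsilon})$. By (18), $A-A^\circ$ vanishes on $H_0$ and equals $C^\circ-C$. Hence

$$(A-A^\circ)u_n=-(C-C^\circ)\Gamma_n/n+O(n^{-1/2-\epsilon}).$$

Put $\phi=w-w^\circ$. Using (19) for both urns, we obtain

$$z_n=-\frac{u_n(\phi)\,Au_n}{(1+u_n(w))(1+u_n(w^\circ))}+O(n^{-1/2-\epsilon}).$$

Therefore $(z_n)\in\ell^2$ if and only if

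$$\sum_n\|Au_n\|^2\,u_n(\phi)^2<\infty.\tag{20}$$

*Step 4: the threshold.* By (7), $AJ=JK$ and $p(\phi)=0$,

$$nAu_n=Je^{t_nK}W+O(n^{1/2+\eta}),\qquad nu_n(\phi)=(K^{-1}e^{t_nK}W)(\phi)+O(n^{1/2+\eta}).$$

If $\phi$ annihilates $E_+$, then both (iii) and (20) hold.

Otherwise, let $\rho_1>1/2$ be the largest real part of an eigenvalue whose generalized eigenspace is not annihilated by $\phi$. Condition (iii) then says that $\rho+\rho_1<3/2$. The terms of (20) are $O(n^{2\rho+2\rho_1-4+\eta})$, so (iii) implies (20).

For the converse, apply Proposition 1(c) to an eigenfunctional whose eigenvalue has real part $\rho$. This gives $\liminf n^{1-\rho}\|Au_n\|>0$.

Next, choose $\lambda$ with real part $\rho_1$ as above, and let $\Pi_\lambda$ be its spectral projection. Take the largest $k$ for which

$$\alpha\mapsto\big((K-\lambda)^k\Pi_\lambda\alpha\big)(\phi)$$

is non-zero. This map is an eigenfunctional. By Proposition 1(c), the coefficient of $t^ke^{\lambda t}$ in $(K^{-1}e^{tK}W)(\phi)$ is a.s. non-zero. It follows that

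$$u_n(\phi)=n^{\rho_1-1}(\log n)^b\big(g(\log n)+o(1)\big)$$

for some $b\ge0$ and some non-zero finite trigonometric sum $g$. Since $g^2$ has a positive mean value, (20) fails a.s. when $\rho+\rho_1\ge3/2$.

By (15), conditions (i)–(iii) imply $\mathsf P\ll\mathsf P^\circ$, and their failure implies $\mathsf P\perp\mathsf P^\circ$. In the first case the laws are not singular, so the same alternative with the urns interchanged gives $\mathsf P^\circ\ll\mathsf P$. □

**Corollary 1.** *Two MVPPs that are regular with respect to the same $\nu$ and have the same normalized mean kernel have equivalent color laws if and only if $S_p=S_p^\circ$ on $H$ for all $p\in\mathcal E$.*

**Proof.** Conditions (i) and (iii) hold, and (ii) reduces to $C_p=C_p^\circ$. □

In particular, two regular urns whose reinforcements differ only in moments of order three and higher cannot be separated by a consistent test based on the colors.

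**Example 1** (The threshold $3/4$). Let $0<\kappa<1$ and $0<s<1-\kappa$. Consider two non-random replacement matrices, with rows indexed by the drawn color,

$$\frac12\begin{pmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{pmatrix},\qquad \frac12\begin{pmatrix}1+\kappa+s&1-\kappa+s\\1-\kappa-s&1+\kappa-s\end{pmatrix}.$$

Start each urn with both colors present. Both urns have limit $(1/2,1/2)$, $A=\kappa$ and $C=0$, so (i) and (ii) hold. The eigenvector $(1,-1)$ does not annihilate $w-w^\circ$. The color laws are therefore equivalent for $\kappa<3/4$ and singular for $\kappa\ge3/4$.

### 4.2. Comparison with Exchangeable Laws

Let $\mathsf E$ be the exchangeable law whose prior is uniform on $\mathcal E$.

**Theorem 3.** *(a) For a regular MVPP, $\mathsf P$ is equivalent to $\mathsf E$ if*

$$A_p\text{ is self-adjoint for }\langle\cdot,\cdot\rangle_p\quad\text{and}\quad S_p=A_p^2-A_p\ \text{ on }H,\qquad\text{for all }p\in\mathcal E.\tag{21}$$

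*Otherwise, $\mathsf P$ is singular to every exchangeable law.*

*(b) Suppose $\mathbb X$ is finite, $\mu_0$ charges every color, the reinforcements have finite sixth moments, and $K\ne0$. If the MVPP is not regular, then $\mathsf P$ is singular to every exchangeable law.*

**Proof.** Let $\Pi_p$ be the $\langle\cdot,\cdot\rangle_p$-orthogonal projection of $H$ onto $T$. We first show that, for each $p$, the condition in (21) is equivalent to

$$A_p+C_p=\Pi_p.\tag{22}$$

If (22) holds, then $A_p$ is self-adjoint and $A_p\Pi_p=\Pi_pA_p=\Pi_p$. Hence $S_p=C_p+C_p^2=A_p^2-A_p$. Conversely, (21) and $S_p\ge0$ confine the spectrum of $A_p$ to $(-\infty,0]\cup\{1\}$. Hence $C_p=|A_p-\frac12I|-\frac12I=\Pi_p-A_p$.

Let $b_n$ be the predictive distribution under $\mathsf E$. If $d=1$, then $b_n=v_1$ and $\Pi_p=0$, and we put $\hat p\equiv v_1$. If $d>1$, then $\mathbb X$ is finite, and we let $\hat p(N)$ be the maximum likelihood estimator in $\mathcal E$. It solves

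$$\langle N'-\hat p,t\rangle_{\hat p}=0,\qquad t\in T.$$

By the implicit function theorem, $\hat p$ is a smooth function of $N'$ near $p\in\mathcal E$, with derivative $\Pi_p$ at $p$. The log-likelihood is strictly concave, so Laplace's method gives

$$b_n=\hat p(N_n)+O(1/n)\tag{23}$$

along every sequence with $N_n/n\to p$.

*Suppose (22) fails for some $p$.* By analyticity, it fails for almost every $p$. Under $\mathsf Q$ on $\mathcal G$, (14) and (23) give

$$\hat P_n-b_n=q_n-\hat p(N_n)+C\Gamma_n/n+O(n^{-1/2-\epsilon}).$$

Step 2 of the proof of Theorem 2 uses $q^\circ$ only through (16). That expansion holds for $\hat p$ with $A^\circ=\Pi_p$. So Step 2 applies with $q^\circ=\hat p$ and $C^\circ=0$, and it shows that $\sum\|\hat P_n-b_n\|^2=\infty$ a.s. By the KLS criterion and Theorem 1, $\mathsf P\perp\mathsf E$.

Now take any exchangeable law, and decompose its prior with respect to the uniform distribution on $\mathcal E$. The absolutely continuous part gives a measure dominated by $\mathsf E$. The singular part gives a measure singular to $\mathsf P$, by Proposition 1(b), because the directing measure is the limit of the empirical measures. Both are therefore singular to $\mathsf P$.

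*Suppose (22) holds for all $p$.* Then $E_+=\{0\}$, and every $C_p$ vanishes on $T$. The following argument applies both under $\mathsf P$, with its full filtration, and under $\mathsf E$, conditionally on the directing measure.

In either case, let $p$ be the limit of the empirical measures. Each of our operators maps $u_n=N_n/n-p$ to $O(n^{-1/2+\eta})$, and the next color has conditional density $p+O(n^{-1/2+\eta})$. By Lemma 2, the sequence lies in $\mathcal G$. From (19), (22) and (23),

$$b_n-q_n=Cu_n+O(n^{-1+2\eta}).$$

Put $h_n=\hat M_n-nCu_n$. Since $b_{k-1}-p\in T$, recursion (5) gives

$$h_k=(I-C_{k-1}/k)h_{k-1}+(C_{k-1}-C)(\delta_{X_k}-p)+O(k^{-1+2\eta}).$$

By Lemma 1(b), the partial sums of the middle term are $O(n^{1/2-\epsilon})$. Subtracting these sums from $h_n$ and applying Lemma 1(c), we get $h_n=O(n^{1/2-\epsilon})$. Thus

$$\hat P_n-b_n=O(n^{-1/2-\epsilon})$$

a.s. under both laws. The KLS criterion and Theorem 1 show that $\mathsf P$ and $\mathsf E$ are equivalent. This proves (a).

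For (b), note that $\mu_n(\mathbb X)=O(n)$ a.s. Hence $\sum_n\mu_n'(\{y\})=\infty$ for every $y$, and every color is drawn a.s. Under an exchangeable law, frequencies converge, and each color that appears has positive frequency.

So, if $\mathsf P$ is not singular to some exchangeable law, then with positive probability $N_n/n$ converges to a strictly positive $p$. On that event, the martingale strong law gives $\mu_n/n\to Kp\ne0$ and $p=(Kp)'$. Thus (F) holds, and the MVPP is regular. □

For non-random reinforcement, (21) says that $A_p$ is an orthogonal projection. This parallels the characterization of exact exchangeability in [7]. Random reinforcement adds solutions with negative spectrum.

**Example 2** (Cancellation). Take two colors and $\mu_0=(1,1)$. At each step add one ball, which has the drawn color with probability $a\in(0,1)$ and the other color otherwise. Then $A=2a-1$ and $S=1-A^2$, so (21) holds exactly when $a=1/4$. In that case $\mathbb P(X_2=X_1)=5/12$, so the colors are not exchangeable. Their law is nevertheless equivalent to fair coin tossing.

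For an example with a continuum of colors, let $\mu_0=\nu$ be uniform on $[0,1]$, $g(y)=\sqrt2\cos2\pi y$ and $0<a\le1/8$. Let

$$R_x(y)=1-a\,g(x)g(y)\pm\sqrt{a+a^2}\,g(y),$$

where the sign is chosen by a fair coin. Then $A$ and $S$ are $-a$ and $a+a^2$ times the projection onto $g$. The colors are therefore equivalent in law to i.i.d. uniform variables.

**Example 3** (Independent weights). Let $R_x=W\delta_x$ on a Polish space, as in Section 3.3 of [2], with $\mathbb E[W]=1$ and $\mathbb E[W^6]<\infty$. Suppose $0<\mu_0'(B)<1$ for some $B$. The indicators $\mathbb 1_B(X_n)$ are the colors of a regular urn with $A=1$ and $S=\operatorname{Var}(W)$. Unless $W$ is constant, $\mathsf P$ is singular to every exchangeable law, although the sequence is asymptotically exchangeable.

## 5. Discussion

Theorem 3 gives a precise meaning to the use of a regular MVPP as an approximate Bayesian model. Under (21), its predictions for the entire future merge with those of $\mathsf E$. Otherwise, a single event has probability one under the urn and probability zero under $\mathsf E$, and the same is true of any other exchangeable law. In both cases, Theorem 1 replaces the true predictive distributions, which integrate over all past reinforcements, by a recursion with square-summable error.

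Theorem 2 also limits inference in the generalized MVPPs of [2], where the law of the reinforcement depends on an unknown parameter. Among parameter values that give regular urns, those satisfying (i)–(iii) cannot be distinguished consistently from the colors. Example 2 shows that even the mean kernel may fail to be identifiable.

Several cases remain outside our results. Theorems 1 and 2 do not cover colors with vanishing frequency, or atomic reinforcement with a diffuse initial measure. Such models are reached here only through Theorem 3(b) and Example 3. The sixth moment condition is used in Lemma 3, and we do not claim that it is optimal.
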